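# Erasing the spectrum of an operator by a complex shift along a subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvectors of a self-adjoint operator $\mathcal L$ that lie near a closed subspace $W$ can be sought in the spectrum of $\mathcal L(s)=\mathcal L+isQ$, where $Q$ is the orthogonal projector onto $W$. This method has been proposed for every $\mathcal L$ with compact resolvent. In that generality, must $\mathcal L(s)$ have any eigenvalues at all, and must its root vectors be complete?

We answer both questions in terms of the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of an operator $\mathcal L$ that is bounded below. Some choice of $s$ and $W$ makes the spectrum empty if and only if $D=\sup_n(\lambda_{2n}-\lambda_n)$ is finite, and the infimum of such $s$ is comparable to $D$ with absolute constants. The root vectors are complete for all $s$ and $W$ if and only if no subsequence of the eigenvalues has the form $c\log k+O(1)$. The same condition characterizes completeness under all bounded perturbations. If the eigenvalues of $\mathcal L$ may also be moved by bounded amounts, we obtain exact criteria for each fixed $s$, with critical growth $(s/\pi)\log n$. For operators that are not bounded below, the criteria apply to each end of the spectrum.

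## 1. Introduction

Eigensolvers are often applied to a modified operator, whose spectrum displays the wanted information more clearly than that of the original. Ovall and Reid [OR] find localized eigenfunctions of an elliptic operator by adding an imaginary potential on a region of interest. Darrow and Ovall [DO] carry this idea over to any self-adjoint $\mathcal L$ with compact resolvent and any closed subspace $W$. They form
$$\mathcal L(s)=\mathcal L+isQ,\qquad s>0,$$
where $Q$ projects orthogonally onto $W$. When $s$ is small compared with the gap around an eigenvalue of $\mathcal L$, the nearby eigenvalues of $\mathcal L(s)$ record the distances $\delta(\psi)=\|(I-Q)\psi\|/\|\psi\|$ of the corresponding eigenvectors from $W$.

For the elliptic operators of [OR], a classical theorem ensures that the root vectors (generalized eigenvectors) of $\mathcal L(s)$ are complete for every $s$. That theorem does not cover the setting of [DO], which raises the following problem:

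> **(E)** Given a self-adjoint operator $\mathcal L$ with compact resolvent on an infinite-dimensional Hilbert space, decide from its eigenvalues whether some $W$ and $s$ make the spectrum of $\mathcal L(s)$ empty, or its root vectors incomplete, and find how large $s$ must be.

We recall the closest earlier work. The theorems of Keldysh and Matsaev (see [GK, Chapter V] and [BY1]) give completeness for every bounded perturbation of a positive $\mathcal L$ when $\sum\lambda_n^{-p}<\infty$ for some $p$, or more generally when $\sum(n\lambda_n)^{-1}<\infty$. Matsaev later weakened his hypothesis. Matsaev and Mogul'skii [MM1, MM2], as summarized in [BY1], characterized the spectra for which all *weak* perturbations are complete, and showed that a weak perturbation can erase a sufficiently dense spectrum. Weak perturbations correspond to relatively compact perturbations of $\mathcal L$, which are in general unbounded. The answer for bounded perturbations is different (Section 4.3). Baranov and Yakubovich [BY2] characterized the spectra that a singular rank-one perturbation can erase. Colbrook and Marletta [CM] showed, using Schatten-class estimates, that essential spectrum is not lost when a Schrödinger operator with an $L^p$ dissipative barrier is truncated. For matrices, Kahan [Kah] and Pokrzywa [Po] found that a skew-Hermitian perturbation can move eigenvalues by its norm times a logarithm of the dimension.

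In the present work we give necessary and sufficient conditions for (E). Suppose that $\mathcal L$ is bounded below, and put
$$D=\sup_{n\ge1}\,(\lambda_{2n}-\lambda_n).$$
If $s\le D/9$, then $\mathcal L(s)$ has an eigenvalue for every $W$. If $s\ge C_0D$, where $C_0$ is an absolute constant, then some $W$ makes its spectrum empty. This $W$ can be chosen so that a ground state of $\mathcal L$ has $\delta^2(\psi)\le C_0D/s$. The root vectors of $\mathcal L(s)$ are complete for all $s$ and $W$ exactly when no subsequence of the eigenvalues has the form $c\log k+O(1)$. In that case those of every bounded perturbation of $\mathcal L$ are complete too.

If we also allow the eigenvalues of $\mathcal L$ to be moved by bounded amounts, the dependence on $s$ can be found exactly. For a fixed $s$, the spectrum can then be erased if and only if
$$\sup_{n\le m}\Big(\lambda_m-\lambda_n-\frac s\pi\log\frac mn\Big)<\infty,\tag{$G_s$}$$
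and completeness can fail if and only if some subsequence has the form $\frac s\pi\log k+O(1)$.

Some of the resulting sufficient conditions for completeness overlap with the work above. To our knowledge, the characterizations for bounded perturbations, their exact dependence on $s$, and their realization by projectors are new.

Section 2 proves a bound that forces eigenvalues to exist, and shows that it is sharp. Section 3 constructs an erasing subspace for a prescribed $\mathcal L$. Section 4 treats operators that are not bounded below, completeness, and examples.

## 2. Theoretical Results

Throughout, $\mathcal L$ is self-adjoint with compact resolvent on an infinite-dimensional complex Hilbert space. In Sections 2 and 3 it is bounded below. Eigenvalues are repeated according to algebraic multiplicity.

We call $A=M+iB$ *admissible* if $M=\Re A$ is self-adjoint with compact resolvent and $B=\Im A$ is bounded and self-adjoint. Such an $A$ has compact resolvent. We call it *void* if its spectrum is empty. This is equivalent to $A$ having no eigenvector, and also to $A^*$ having none.

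Let $X$ be bounded, and let $P_r$ be the spectral projector of $M$ for $[-r,r]$. The *truncations* of $M+X$ are its compressions to the range of $P_r$. As $r\to\infty$, their eigenvalues converge on bounded sets, with multiplicity, to those of $M+X$. Indeed, $P_rXP_r\to X$ strongly and $M+X$ has compact resolvent. The resolvent identity therefore gives $M+P_rXP_r\to M+X$ in the norm resolvent sense.

The counting function of a sequence is $N(x)=\#\{n:\lambda_n<x\}$. Condition $(G_s)$ is equivalent to the existence of a constant $C$ with
$$N(x+y+C)\ge e^{\pi y/s}N(x)\qquad(x\in\mathbb R,\ y\ge0).\tag{2.1}$$
In one direction take $n=N(x)$ and $m=\lceil e^{\pi y/s}n\rceil$. In the other, take $y=\frac s\pi\log\frac mn$ and let $x\downarrow\lambda_n$. Neither $(G_s)$ nor the finiteness of $D$ is affected by bounded changes in the terms, or by adding or removing finitely many terms.

**Example 2.1 (Logarithmic potential).** Our building block is the operator $H=-d^2/dx^2+\log|x|$ on $L^2(\mathbb R)$, defined by its quadratic form, together with the projector $\chi$ onto $L^2(-\infty,0)$. The potential of $H+i\pi\chi$ is the boundary value of $\log z$ from the upper half-plane. It can therefore be treated by translation, much as the complex Airy operator is. A related classical example with empty spectrum is the generator of the semigroup of fractional integration [HP, Section 23.16].

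**Proposition 2.2.** *The operator $H$ has compact resolvent and simple eigenvalues $h_k=\log k+O(1)$. The operator $H+i\pi\chi$ is void.*

*Proof.* Trial functions supported in $[1,k+1]$ give $h_k\le\pi^2+\log(k+1)$. For a lower bound, impose Neumann conditions at the integers. On $[j,j+1]$ with $j\ge1$, and on its mirror image, the eigenvalues are at least $\pi^2l^2+\log j$, $l=0,1,\dots$. The potential is integrable on the two remaining intervals, which contribute $O(\sqrt x)$ eigenvalues below $x$. The counting function is thus $O(e^x)$, so the resolvent is compact and $h_k\ge\log k-C$.

Suppose that $u$ is an eigenfunction of $H+i\pi\chi$ with eigenvalue $\mu$. For large $|x|$, the integrable function $w=|u|^2$ satisfies
$$w''\ge2(\log|x|-\Re\mu)\,w\ge4w.$$
By the maximum principle, $u=O(e^{-|x|})$. The equation shows that $u''$ decays exponentially, and hence so does $u'$. The same holds for eigenfunctions of $H$. Two of those with the same eigenvalue therefore have zero Wronskian, which proves simplicity.

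Continue $u$ from $x>0$ to an analytic solution $U$ of $U''=(\log z-\mu)U$ on $\{\Im z\ge0\}\setminus\{0\}$. The transfer matrices from $\varepsilon$ to $-\varepsilon$ along the real segment and along the upper semicircle are both $I+O(\varepsilon|\log\varepsilon|)$. So on $x<0$ the solution $U-u$ has zero Cauchy data at $0$, and it vanishes.

Fix $y>0$. For large $|x|$ we have $|\log z-\mu|\le\omega^2:=2\log|x|$ on the segment from $x$ to $x+iy$. By Gronwall's inequality, $(\omega U,U')$ grows along this segment by a factor of at most $e^{\omega y}$. Hence $v=U(\cdot+iy)$ and $v'$ decay exponentially, and integration by parts gives
$$\Re\mu\int|v|^2=\int|v'|^2+\int\log|x+iy|\,|v|^2\ge\log y\int|v|^2 .$$
This is impossible for large $y$. ∎

We next show that this example has the fastest possible growth. The exponential maps a strip of width $\pi$ onto a half-plane, so the constant $\pi$ is suggested by the Keldysh–Lidskii theorem on sectorial operators [GK, Section V.6]. We need an estimate that assumes no Schatten condition and compares any two scales. Write $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ for the singular values of a matrix, continued by zeros.

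**Proposition 2.3.** *Let $T$ be a square matrix with $\Re T\ge0$ and spectral radius $r(T)$. For $n\le m$,*
$$\sigma_n(T)\le118\,\frac mn\,\max\{r(T),\sigma_m(T)\}.$$

*Proof.* By homogeneity, it suffices to show that $\sigma_n(T)\le118m/n$ when the maximum is at most $1$. The first $m$ left and right singular vectors span a space of dimension $k\le2m$. Write $T$ in blocks with respect to this space and its orthogonal complement. Then $T_{12}$, $T_{21}$, $T_{22}$ have norm at most $1$, and $\sigma_n(T)\le t_n+2$, where $t_j=\sigma_j(T_{11})$.

The function
$$u(z)=\log\left|\frac{\det(I+zT)}{\det(I+zT_{22})}\right|=\log\big|\det\big(I+zT_{11}-E(z)\big)\big|$$
is harmonic for $|z|<1$, and $u(0)=0$. Here $E(z)=z^2T_{12}(I+zT_{22})^{-1}T_{21}$, so $\|E(z)\|\le|z|$ for $|z|\le\frac12$. Put
$$\Phi(y)=\tfrac12\sum_{j\le k}\log(1+y^2t_j^2),\qquad\Gamma=\Phi(\tfrac14)+k.$$

For $|z|\le\frac12$, the $j$th singular value of $I+zT_{11}-E(z)$ is at most $\frac32+\frac12t_j\le\frac52(1+t_j^2/16)^{1/2}$. Hence $u\le\Gamma$ on this disk.

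Let $0<y\le\frac14$. Since $\Re T_{11}\ge0$, we have $(I+yT_{11})^*(I+yT_{11})\ge I+y^2T_{11}^*T_{11}$. The $j$th singular value of $I+yT_{11}-E(y)$ is therefore at least $(1-y)(1+y^2t_j^2)^{1/2}$. Together with Harnack's inequality for $\Gamma-u$ on $|z|<\frac12$, this gives
$$\Phi(y)-2ky\le u(y)\le\frac{4y}{1+2y}\,\Gamma.$$
At $y=\frac14$ we obtain $\Gamma\le9k/2$. It follows that $\Phi(y)\le20ky\le40my$ for $0<y\le\frac14$.

If $t_n\ge4$, the choice $y=1/t_n$ gives $\frac n2\log2\le40m/t_n$. So $t_n\le116m/n$ in all cases, and the claim follows. ∎

The next comparison is in the spirit of Kato's estimates for fractional powers [Kat].

**Proposition 2.4.** *Let $T$ be an invertible matrix with $\Re T\ge0$, and let $\log T$ be its principal logarithm. Then $\|\Im\log T\|\le\pi/2$, and the $j$th largest eigenvalue of $\Re\log T$ differs from $\log\sigma_j(T)$ by at most $\pi/2$.*

*Proof.* We use $\log Y=\int_0^\infty\big((1+t)^{-1}-(Y+t)^{-1}\big)\,dt$. It gives
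$$\Im\log Y=\int_0^\infty(Y+t)^{-1}(\Im Y)(Y^*+t)^{-1}\,dt.$$
Taking $Y=\pm i(T+\varepsilon)$ and letting $\varepsilon\downarrow0$ proves the first claim.

Put $S=\Re T$ and $R_t=(T+t)^{-1}$. Then
$$\Re R_t=R_tSR_t^*+t\,(T^*T+2tS+t^2)^{-1}\le R_tSR_t^*+t\,(T^*T+t^2)^{-1}.$$
For a unit vector $v$, the function $t\mapsto S^{1/2}R_t^*v$ is the Laplace transform of $g(r)=S^{1/2}e^{-rT^*}v$. Since $2\|g(r)\|^2=-\frac d{dr}\|e^{-rT^*}v\|^2$, we have $\int_0^\infty\|g\|^2\le\frac12$. The Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$, so $\int_0^\infty R_tSR_t^*\,dt\le\pi/2$. Integrating in $t$, we find
$$\Re\log T\ge\tfrac12\log(T^*T)-\pi/2.$$
This gives the lower bounds for the eigenvalues. The same inequality for $T^{-1}$ gives the upper bounds. ∎

**Theorem 2.5.** *Let $s>0$, and let $A=M+iB$ be admissible, possibly a matrix, with $M$ bounded below and $0\le B\le s$. Let $\lambda_j$ be the eigenvalues of $M$ and $\mu_j$ those of $A$, in order of increasing real part. If either list ends, continue it by $+\infty$. For $k\ge0$ and $1\le n\le m$,*
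$$\min\{\Re\mu_{k+1},\lambda_m\}\le\lambda_{n+k}+\frac s\pi\log\frac mn+8s.\tag{2.2}$$
*In particular, if $\mathcal L(s)$ is void, then $D<9s$.*

*Proof.* After scaling and subtracting a constant, $s=\pi$ and $\|B\|\le\pi/2$. Suppose first that $A$ is a matrix and $k=0$. We use two published results.

- (Crouzeix and Palencia [CP].) If $F$ is a matrix-valued function holomorphic near the numerical range of $A$, then $\|F(A)\|\le(1+\sqrt2)\sup\|F\|$, the supremum being taken over the numerical range.
- (Paulsen [Pa].) If $\|p(Z)\|\le\kappa\sup_{|z|\le1}\|p(z)\|$ for all matrix polynomials $p$, then $GZG^{-1}$ is a contraction for some $G$ with $\|G\|\|G^{-1}\|\le\kappa$.

The function $\tanh(z/2)$ maps the strip $|\Im z|\le\pi/2$ into the closed unit disk. So these results apply to $Z=\tanh(A/2)$, and by polar decomposition we may take $I\le G\le1+\sqrt2$. Write $\tilde Z=GZG^{-1}$ and $\tilde A=GAG^{-1}=\tilde M+i\tilde B$. Then
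$$T=e^{-\tilde A}=(I-\tilde Z)(I+\tilde Z)^{-1}$$
satisfies $\Re T\ge0$ and $\log T=-\tilde A$. By Proposition 2.4, $\|\tilde B\|\le\pi/2$.

From $GA=\tilde AG$ we get $GM-\tilde MG=Y$, where $Y=i(\tilde BG-GB)$ has norm at most $\pi(1+\sqrt2)$. Adding the adjoint identity gives
$$G(M-\tilde M)+(M-\tilde M)G=Y+Y^*.$$
Testing on eigenvectors of $M-\tilde M$, and using $G\ge I$, we obtain $\|M-\tilde M\|\le\|Y\|$. By Proposition 2.4,
$$|\lambda_j+\log\sigma_j(T)|\le\gamma:=\pi(\tfrac32+\sqrt2)$$
for all $j$ up to the dimension. Since $r(T)=e^{-\Re\mu_1}$, Proposition 2.3 now yields (2.2) with the constant $2\gamma+\log118<8\pi$.

For general $k$, put $A$ in Schur form with diagonal $\mu_1,\mu_2,\dots$, and delete the first $k$ rows and columns. By interlacing, the real part of the remaining matrix has eigenvalues $\lambda_j'\in[\lambda_j,\lambda_{j+k}]$. Apply the case $k=0$ to this matrix.

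In infinite dimensions, let $x$ be the right side of (2.2), and suppose that $\lambda_m>x$. Every large truncation has at least $k+1$ eigenvalues in the compact rectangle $\lambda_1\le\Re z\le x$, $|\Im z|\le\pi/2$. Hence so does $A$. The last assertion is the case $k=0$, $m=2n$. ∎

The converse holds up to bounded changes in the eigenvalues. By a *diagonal correction* we mean a bounded self-adjoint operator that is diagonal in an orthonormal eigenbasis of $\mathcal L$.

**Theorem 2.6.** *Let $\mathcal L$ be bounded below, and fix $s>0$. The following are equivalent.*

(a) *The eigenvalues of $\mathcal L$ satisfy $(G_s)$.*

(b) *$\mathcal L+V+isQ$ is void for some diagonal correction $V$ and orthogonal projector $Q$.*

(c) *$\mathcal L+X$ has finite spectrum for some bounded $X$ with $0\le\Im X\le s$.*

*Proof.* Clearly (b) implies (c). Given (c), apply (2.2) to $\mathcal L+X$, with $k$ its number of eigenvalues. This gives $(G_s)$ for $\mathcal L+\Re X$, whose eigenvalues are $\lambda_n+O(1)$.

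Assume (a), and normalize so that $s=\pi$ and $N(0)\ge1$. Put $F(-1)=0$, and for integers $l\ge0$ put
$$F(l)=\max_{0\le j\le l}e^{-j}N(j),\qquad m_l=\big\lceil e^l(F(l)-F(l-1))\big\rceil .$$
Take $m_j$ copies of the sequence $(j+\log k)_{k\ge1}$ for each $j\ge0$. The number of terms not exceeding $l$ is $\tilde N(l)=\sum_{j\le l}m_j\lfloor e^{l-j}\rfloor$. Telescoping, and using $F(l)\ge1$, we get
$$\tfrac12e^lF(l)\le\tilde N(l)\le3e^lF(l).$$
By (2.1), $N(l)\le e^lF(l)\le N(l+C)$. Using (2.1) again to absorb the factors $\frac12$ and $3$, we find a constant $C'$ with $N(l-C')\le\tilde N(l)\le N(l+C')$ for all $l\ge0$. So the $n$th smallest term of the collection is $\lambda_n+O(1)$.

By Proposition 2.2, the direct sum over $j$ of $m_j$ copies of $H+j$ has compact resolvent and eigenvalues $\lambda_n+O(1)$. It is therefore unitarily equivalent to $\mathcal L+V$ for a diagonal correction $V$. The corresponding direct sum of the operators $H+j+i\pi\chi$ has no eigenvector. This proves (b). ∎

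## 3. Construction Template

Problem (E) allows no correction $V$. We must therefore build a void operator whose real part has exactly the prescribed eigenvalues, and whose imaginary part is exactly a multiple of a projector. Both requirements will be met by repeating one step.

> **Template (adjoining a block).** Let $A$ and $A'$ be void. Choose a vector $u$ in the space of $A$, and a unit eigenvector $f$ of $\Re A'$ with eigenvalue $t$. Replace $A$ by
> $$\begin{pmatrix}A&2uf^*\\0&A'\end{pmatrix}=\begin{pmatrix}\Re A&uf^*\\fu^*&\Re A'\end{pmatrix}+i\begin{pmatrix}\Im A&-iuf^*\\ifu^*&\Im A'\end{pmatrix}.\tag{3.1}$$

The new operator is void because it is triangular. Suppose that $u=ce$, where $e$ is a unit eigenvector of $\Re A$ with eigenvalue $a$. Given $\nu'<a<\nu''$, the choice
$$t=\nu'+\nu''-a,\qquad c=\sqrt{(a-\nu')(\nu''-a)}\tag{3.2}$$
gives the matrix $\left(\begin{smallmatrix}a&c\\c&t\end{smallmatrix}\right)$ the eigenvalues $\nu'$ and $\nu''$.

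Each such step corrects one eigenvalue but brings in infinitely many incorrect ones. When $D$ is finite, the errors can be passed on forever, as in the Ponzi schemes of Block and Weinberger [BW].

**Proposition 3.1.** *There is an absolute constant $C_1\ge1$ with the following property. If $\nu_1\le\nu_2\le\cdots\to\infty$ and $\nu_{2n}-\nu_n\le d$ for all $n$, then there is a void operator $A$ such that $\Re A$ has exactly the eigenvalues $\nu_n$ and $\|\Im A\|\le C_1d$.*

*Proof.* Normalize so that $d=1$ and $\nu_1=0$. We call the terms $\nu_n$ *targets*, regarding different indices as different targets. Their counting function satisfies $N(x+1)\ge2N(x)$. Hence $I_l=[l,l+1)$ contains at least $\frac12N(l+1)$ targets, and $N(x-y)\le2^{1-y}N(x)$ for $y\ge0$.

By Proposition 2.2, we can fix an absolute constant $\Lambda$ so that the numbers $g_k=\Lambda(h_k-h_1)$ satisfy $\sum_{k\ge2}2^{-g_k}\le\frac18$. In particular, $g_2\ge3$. A *copy at $t$* is the void operator
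$$t+\Lambda\big(H-h_1+i\pi(\chi-\tfrac12)\big).$$
Its real part has ground level $t$ and excited levels $t+g_k$, $k\ge2$.

Start with no copies. For $l=0,1,2,\dots$, do the following.

1. For each excited level $a\in I_{l+1}$ of each existing copy, take unused targets $\nu'\in I_l$ and $\nu''\in I_{l+2}$. Create a copy at $t=\nu'+\nu''-a$, attach it to that level, and label it by $\nu'$.
2. For each target $\nu\in I_l$ that is still unused, create an unattached copy at $\nu$, and label it by $\nu$.

We check that the targets never run out. Distinct copies have distinct labels, and the ground level of a copy is at least its label. Targets in $I_l$ are requested only by excited levels below $l+2$, at most one by each. At any time, the number of such levels is at most
$$\sum_{k\ge2}N(l+2-g_k)\le4N(l+1)\sum_{k\ge2}2^{-g_k}\le\tfrac12N(l+1),$$
as required. Copies created in round $l$ have excited levels at least $l+3$, and these are served in later rounds. So every excited level receives one attached copy, and every target is used once.

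For each excited level, let $e$ be its unit eigenvector, $f$ the unit ground state of the attached copy, and $c\le\frac32$ the number in (3.2). Let $A$ be the direct sum of all copies plus $\sum2c\,ef^*$. The vectors $e$ and $f$, together with the unattached ground states, form an orthonormal basis. Hence the added term is bounded, and $\|\Im A\|\le C_1:=\Lambda\pi/2+\frac32$.

In this basis, $\Re A$ is a direct sum of blocks of size one and two, whose eigenvalues are exactly the targets. In particular, $A$ is admissible. Order the copies by time of creation. Then $A^*$ is block lower triangular, so the first nonzero component of an eigenvector of $A^*$ would be an eigenvector of the adjoint of a copy. Thus $A$ is void. ∎

To make the imaginary part a projector, we dilate it one vector at a time, in the manner of the Halmos dilation of a contraction. Each dilation step couples to a very high eigenvector, so that it hardly moves the eigenvalues of the real part.

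**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Suppose that $\mathcal L$ is bounded below, $D<\infty$ and $s\ge C_0D$. Then there is a closed subspace $W$ such that $\mathcal L(s)$ is void, and such that some eigenvector $\psi$ of $\mathcal L$ for $\lambda_1$ has $\delta^2(\psi)\le C_0D/s$.*

*Proof.* Normalize so that $D=1$ and $\lambda_1=1$. Put $b=4C_1$, $C_0=6b$, $\rho=s/2$ and $\rho_j=\rho-2^{1-j}b$. Then $\rho_1\ge2b$ and $\rho_j-\rho_{j-1}\ge2^{-j}$.

*Blocks.* Partition $\mathbb N$ into the sets $J_j=\{2^{j-1}(2k-1):k\ge1\}$. Since $4k-1\le4(2k-1)$, the sequence $(\lambda_n)_{n\in J_j}$ satisfies the hypothesis of Proposition 3.1 with $d=2$. If its terms are moved by at most $1$ and then sorted, it does so with $d=4$. So for any numbers $a_n$, $n\in J_j$, with $|a_n-\lambda_n|\le1$, there is a void operator $A'$ on $\ell^2(J_j)$ such that $\Re A'$ has the eigenvalues $a_n$ and $\|\Im A'\|\le b$. We call it a *block* on $J_j$. Write $\mathcal K_j=\ell^2(J_1\cup\dots\cup J_j)\subset\ell^2(\mathbb N)$.

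*Schedule.* For each even $j$, fix $n(j)\in J_1\cup\dots\cup J_{j-1}$, in such a way that every $n$ occurs infinitely often. Fix also $p(j)\in J_j$ with $\lambda_{p(j)}>\lambda_{n(j)}+1$, and put $\varepsilon_j=4^{-j}/(\lambda_{p(j)}+1)$. For all $n$ and $j$, define the open window
$$U(n,j)=(\lambda_n,\lambda_n+\varepsilon_{j'}),$$
where $j'$ is the first even integer greater than $j$ with $n(j')=n$. Its length is at most $4^{-j}$. It equals $U(n,j-1)$ unless $j$ is even and $n=n(j)$.

For each odd $j\ge3$, fix a unit vector $x_j\in\mathcal K_{j-1}$. We do this so that every member of some countable dense subset of the unit sphere of $\ell^2(\mathbb N)$ occurs infinitely often.

We construct void operators $A_j=M_j+iB_j$ on $\mathcal K_j$ with two properties:

- $\|B_j\|\le\rho_j$;
- the eigenvalues of $M_j$ can be indexed by $n\in J_1\cup\dots\cup J_j$ so that the one with index $n$ lies in $U(n,j)$.

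Let $A_1$ be $i(\rho-2b)$ plus a block on $J_1$ whose eigenvalues $a_n$ lie in their windows. For $j\ge2$, we obtain $A_j$ from $A_{j-1}$ by (3.1), with $A'$ a block on $J_j$. We will specify $u$, the index $p$ of the eigenvector $f$, and its eigenvalue $t$. All other eigenvalues of $\Re A'$ are chosen in their windows.

*Even stages.* Let $n=n(j)$ and $p=p(j)$, and let $(a,e)$ be the normalized eigenpair of $M_{j-1}$ with index $n$. Then $0<a-\lambda_n<\varepsilon_j$. Choose $\nu'\in U(n,j)$ with $\nu'<a$, and choose $\nu''\in U(p,j)$. Define $t$ and $u=ce$ by (3.2). Then $|t-\lambda_p|\le1$, so the block exists, and all eigenvalues of $M_j$ lie in their windows. Moreover $c^2\le\varepsilon_j(\lambda_p+1)=4^{-j}$, so $\|B_j\|\le\rho_{j-1}+2^{-j}\le\rho_j$.

*Odd stages.* Put $r=\rho_{j-1}$, $\Delta=r^2-B_{j-1}^2$ and $u_0=\Delta x_j/(2r)$. Since $0\le\Delta\le r^2$, the Cauchy–Schwarz inequality gives $u_0u_0^*\le\Delta/4$. For every block $A'$ we therefore have
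$$r\pm B_{j-1}\ge\frac{\Delta}{2r}\ge\frac2r\,u_0u_0^*,\qquad r\pm\Im A'\ge\frac r2 .$$
Since $\frac2r\alpha^2+\frac r2\beta^2\ge2\alpha\beta$ for real $\alpha,\beta$, the choice $u=u_0$ in (3.1) would give $\|B_j\|\le r$, whatever $A'$ and $f$ are. We choose instead a vector $u$ with $\|u-u_0\|\le2^{-j}$ in the span $E$ of finitely many of the indexed eigenvectors of $M_{j-1}$. Then $\|B_j\|\le\rho_j$.

The coupling changes the real part only on $E\oplus\mathbb Cf$, where it is
$$\begin{pmatrix}M_{j-1}|_E&u\\u^*&t\end{pmatrix}.$$
As $t\to\infty$, the lowest $\dim E$ eigenvalues of this matrix converge to those of $M_{j-1}|_E$, so they eventually lie in their windows. The largest eigenvalue is continuous in $t$ and equals $t+o(1)$. For a sufficiently large $p\in J_j$, some $t$ with $|t-\lambda_p|\le1$ therefore places it in $U(p,j)$. This completes the induction.

*The imaginary part in the limit.* Each $B_{j-1}$ is the compression of $B_j$. So all the $B_j$ are compressions of one self-adjoint operator $B$ on $\ell^2(\mathbb N)$, with $\|B\|\le\rho$. Let $x$ belong to our dense set. At the odd stages with $x_j=x$,
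$$\|B_jx\|^2-\|B_{j-1}x\|^2=|\langle x,u\rangle|^2,\qquad\langle x,u\rangle=\frac{\rho_{j-1}^2-\|B_{j-1}x\|^2}{2\rho_{j-1}}+O(2^{-j}).$$
The first quantity tends to zero, because $\|B_jx\|\to\|Bx\|$. Hence $\|Bx\|=\rho$. It follows that $B^2=\rho^2$, and $Q=(B+\rho)/s$ is an orthogonal projector.

*The real part in the limit.* Let $K_j=M_j^{-1}\oplus0$, so that $0\le K_j\le I$. The form of $M_j$ extends that of $M_{j-1}$, and
$$\langle K_jv,v\rangle=\sup_{w\in\operatorname{Dom}M_j}\big(2\Re\langle v,w\rangle-\langle M_jw,w\rangle\big).$$
So $K_j$ increases strongly to an operator $K$. This operator is injective, since $Kv=0$ forces $v\perp\mathcal K_j$ for all $j$.

The $n$th largest eigenvalue of $K_j$ tends to $1/\lambda_n$. By the max–min principle and monotone convergence, $K$ is compact with exactly these eigenvalues. Thus $M=K^{-1}$ is unitarily equivalent to $\mathcal L$, and we identify the two. Dini's theorem on the weakly compact unit ball gives $\|K-K_j\|\to0$.

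*The spectrum in the limit.* The operators $K_jB$ and $KB$ have real spectrum, and
$$A_j^{-1}\oplus0=(I+iK_jB)^{-1}K_j\longrightarrow(I+iKB)^{-1}K=(M+iB)^{-1}$$
in norm. The operators on the left have spectrum $\{0\}$. A nonzero eigenvalue of the compact limit would persist under small perturbations, so there is none. Hence $\mathcal L(s)=M+iB+i\rho$ is void.

*The ground state.* Let $e\in\mathcal K_1$ be the unit eigenvector of $M_1$ with index $1$ and eigenvalue $a_1$. Since $B_1\ge\rho-3b$, we have $\delta^2(e)=\langle(\rho-B)e,e\rangle/s\le3b/s$. Also $\langle Ke,e\rangle\ge1/a_1$. As $a_1\downarrow1$, this forces the distance from $e$ to the lowest eigenspace of $M$ to zero, at a rate depending only on the numbers $\lambda_n$. Choosing $a_1$ close enough to $1$ at the outset, we obtain a ground state with $\delta^2(\psi)\le6b/s$. ∎

## 4. Applications and Illustrations

We now drop the assumption that $\mathcal L$ is bounded below.

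### 4.1. Two-Sided Spectra

Arrange the nonnegative eigenvalues of $\mathcal L$ in increasing order, and do the same for the absolute values of the negative eigenvalues. Whichever of these two sequences are infinite we call the *tails* of $\mathcal L$.

**Theorem 4.1.** *Let $\mathcal L$ be self-adjoint with compact resolvent, and fix $s>0$. If $\mathcal L+X$ is void for some bounded $X$ with $0\le\Im X\le s$, then every tail satisfies $(G_s)$. If every tail satisfies $(G_s)$, then statement* (b) *of Theorem 2.6 holds. Furthermore, $\mathcal L(s)$ is void for some choice of $s$ and $W$ if and only if every tail has $D<\infty$.*

*Proof.* The identity $is-\mathcal L(s)=-\mathcal L+is(I-Q)$ shows that $\mathcal L$ and $-\mathcal L$ play the same role. If there is one tail, the claims follow from Theorems 2.6 and 3.2. If there are two, we apply those constructions on each of the two spectral subspaces. Since $(G_s)$ implies $D<\infty$, it remains to prove the first claim for the positive tail. We take $s=\pi$.

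Fix a large $R$. Every sufficiently large truncation of $\mathcal L+X$ has no eigenvalue with $|\Re\mu|\le R$. It therefore has a Schur form
$$\begin{pmatrix}A_+&*\\0&A_-\end{pmatrix},\qquad\pm\Re\mu>R\ \text{ for }\mu\in\operatorname{Spec}(A_\pm).$$
The off-diagonal blocks of its real and imaginary parts have the same norm. So the truncation of $\mathcal L$ differs from $\Re A_+\oplus\Re A_-$ by at most $c=2\|X\|$ in norm.

Let $N_+$ be the counting function of $\Re A_+$, and let $C=9\pi$. Theorem 2.5 gives
$$N_+(x+y+C)\ge e^yN_+(x)\qquad(y\ge0,\ x+y+C\le R).\tag{4.1}$$
In particular, $N_+(0)\le N_+(C+1)-N_+(0)$. The right side is at most the number of eigenvalues of $\mathcal L$ in $[-c,C+1+c]$. So the number of negative eigenvalues of $\Re A_+$ is bounded independently of $R$ and of the truncation. By symmetry, so is the number of positive eigenvalues of $\Re A_-$.

Let $N$ be the counting function of the positive tail. By Weyl's inequality, there is a constant $k$, independent of $R$, such that all large truncations satisfy
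$$N(x-c)-k\le N_+(x)\le N(x+c)+k\qquad(x\le R).$$
Insert this in (4.1) and let $R\to\infty$. Whenever $N(x)\ge4k$, we obtain
$$N(x+y+C+2c)\ge\tfrac12e^yN(x)\qquad(y\ge0).$$
Enlarging the constant removes the factor $\frac12$ and covers the remaining values of $x$. This is (2.1). ∎

### 4.2. Completeness of Root Vectors

We call an operator *complete* if its root vectors span a dense subspace. We say that $\mathcal L$ has a *logarithmic subsequence of slope* $c>0$ if some tail has a subsequence $\lambda_{n_k}=c\log k+O(1)$.

**Theorem 4.2.** *Let $\mathcal L$ be self-adjoint with compact resolvent, and fix $s>0$. The following are equivalent.*

(a) *$\mathcal L$ has a logarithmic subsequence of slope $s/\pi$.*

(b) *$\mathcal L+V+isQ$ is incomplete for some diagonal correction $V$ and orthogonal projector $Q$.*

(c) *$\mathcal L+X$ is incomplete for some bounded $X$ with $0\le\Im X\le s$.*

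*Furthermore, if $\mathcal L$ has no logarithmic subsequence of any slope, then all its bounded perturbations are complete. If it has one, then for every sufficiently large $s$ some $W$ makes $\mathcal L(s)$ incomplete.*

*Proof.* Given (a), apply Theorem 2.6 on the closed span of the eigenvectors belonging to the subsequence, and put $V=Q=0$ on its orthogonal complement. All root vectors lie in that complement, which proves (b). Using Theorem 3.2 instead proves the last assertion. Clearly (b) implies (c). It remains to show that (c) implies (a). This also gives the assertion on all bounded perturbations, since adding an imaginary constant does not change the root vectors.

Let $s=\pi$ and $A=\mathcal L+X$. Let $\mathcal H_0\ne\{0\}$ be the orthogonal complement of the root vectors of $A$, with orthogonal projector $P$. It is invariant under the resolvent of $A^*$. Hence $A^*$ restricts to an operator $A_0$ in $\mathcal H_0$, with domain $\mathcal D=\operatorname{Dom}\mathcal L\cap\mathcal H_0$ and compact resolvent. The domain is dense in $\mathcal H_0$, because $-iy(A^*-iy)^{-1}\to I$ strongly as $y\to\infty$.

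The operator $A_0$ has no eigenvector. Indeed, suppose that $A_0v=\bar\mu v$, and let $\Pi$ be the Riesz projector of $A$ at $\mu$. Then $v=\Pi^*v$, so $\|v\|^2=\langle v,\Pi v\rangle=0$. In particular, $\mathcal H_0$ is infinite-dimensional.

Now put
$$\mathcal L_0=P\mathcal L|_{\mathcal D}=A_0-PX^*|_{\mathcal H_0}.$$
This operator is symmetric. For large $y$, a Neumann series shows that $\mathcal L_0\pm iy$ have compact inverses on $\mathcal H_0$. So $\mathcal L_0$ is self-adjoint with compact resolvent, and $\mathcal L_0+PX|_{\mathcal H_0}=A_0^*$ is void.

By Theorem 4.1, a tail of $\mathcal L_0$ satisfies (2.1). By symmetry we may take it to be the positive one. For some $c_0>0$ and all large $x$, its counting function obeys
$$N_0(x+C+1)-N_0(x)\ge N_0(x)\ge c_0e^x.$$

For $v\in\mathcal D$ we have $\|(\mathcal L-\mathcal L_0)v\|=\|(I-P)X^*v\|\le\|X\|\|v\|$. Suppose that $\mathcal L_0$ has $q$ eigenvalues within $h$ of a point $\xi$. The min–max principle for $(\mathcal L-\xi)^2$ then gives $q$ eigenvalues of $\mathcal L$ within $h+\|X\|$ of $\xi$. So there are $r,c_1>0$ such that $I_l=[lr,(l+1)r)$ contains at least $c_1e^{lr}$ eigenvalues of $\mathcal L$ for all large $l$.

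At most $e^{(l+1)r}$ integers $k$ have $\log k\in I_l$. For a sufficiently large fixed $l_0$, we can assign them, in increasing order, to distinct eigenvalue indices in $I_{l+l_0}$. This gives a subsequence $\lambda_{n_k}=\log k+O(1)$. ∎

### 4.3. Sample Spectra

The operators in this list are bounded below.

1. If $\limsup\lambda_n/\log n=\infty$, there is no logarithmic subsequence, because $\lambda_k\le\lambda_{n_k}$. Every bounded perturbation is complete. This includes the classical case of the elliptic examples in [OR, DO].
2. For the operator $H$ of Example 2.1, $H+isQ$ is complete for every projector $Q$ when $s<\pi$. At $s=\pi$, the projector $\chi$ erases the whole spectrum. Here the threshold is attained with no diagonal correction.
3. Let the eigenvalues be the numbers $\log k$, together with each square $j^2$ repeated $\lceil e^{j^3}\rceil$ times. For large $j$ the counting function does not double between consecutive squares, so $D=\infty$. Every $\mathcal L(s)$ has infinitely many eigenvalues, yet some $\mathcal L(s)$ are incomplete.
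4. Let $\lambda_n=\lfloor\sqrt{\log n}\rfloor^2$. The gaps are unbounded, so every bounded perturbation is complete. However, the unbounded diagonal perturbation that replaces $\lambda_n$ by $\log n$ is relatively compact. By Theorem 3.2, a relatively compact perturbation therefore erases the spectrum. This separates our problem from that of [MM1, MM2].

### 4.4. Detection of Eigenvectors

Suppose that $\mathcal L$ is bounded below with $D<\infty$, and fix a tolerance $\delta^*\in(0,1)$. For $s\ge C_0D/(\delta^*)^2$, Theorem 3.2 gives a subspace within $\delta^*$ of a ground state for which $\mathcal L(s)$ has no eigenvalues. The algorithm of [DO] then reports that no eigenvector is near $W$, however much its search region is enlarged. This is consistent with the theorems of [DO], which assume that $s$ is small compared with the gap. In a computation with truncations, the eigenvalues would leave every bounded set as the dimension grows.

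## 5. Concluding Remarks

We have characterized the self-adjoint operators with compact resolvent for which a complex shift along a subspace can erase the spectrum, and those for which it can destroy completeness. Although the perturbations $isQ$ look special, they can do either of these things to $\mathcal L$ whenever any bounded perturbation can.

For a general fixed $\mathcal L$ that is bounded below, we have located the infimum of the erasing values of $s$ only between $D/9$ and $C_0D$. Our exact criteria at fixed $s$ allow a diagonal correction. It would be interesting to find the exact threshold without one, and to know when $W$ can be taken to be a space of functions supported in a region, as in Example 2.1.

## References

[BY1] A. D. Baranov and D. V. Yakubovich, *Completeness and spectral synthesis of nonselfadjoint one-dimensional perturbations of selfadjoint operators*, Adv. Math. 302 (2016); arXiv:1212.5965.

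[BY2] A. D. Baranov and D. V. Yakubovich, *One-dimensional perturbations of unbounded selfadjoint operators with empty spectrum*, J. Math. Anal. Appl. 424 (2015); arXiv:1304.5800.

[BW] J. Block and S. Weinberger, *Aperiodic tilings, positive scalar curvature, and amenability of spaces*, J. Amer. Math. Soc. 5 (1992), 907–918.

[CM] M. J. Colbrook and M. Marletta, *No spectral invisibility for dissipative barrier truncations in any dimension*, arXiv:2607.22120.

[CP] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl. 38 (2017), 649–655.

[DO] D. Darrow and J. S. Ovall, *Detecting eigenvectors of an operator that are near a specified subspace*, arXiv:2408.05394.

[GK] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, Amer. Math. Soc., 1969.

[HP] E. Hille and R. S. Phillips, *Functional Analysis and Semi-Groups*, Amer. Math. Soc., 1957.

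[Kah] W. Kahan, *Spectra of nearly Hermitian matrices*, Proc. Amer. Math. Soc. 48 (1975), 11–17.

[Kat] T. Kato, *Fractional powers of dissipative operators*, J. Math. Soc. Japan 13 (1961), 246–274.

[MM1] V. I. Matsaev and E. Z. Mogul'skii, *On the possibility of weak perturbation of a complete operator up to a Volterra operator*, Dokl. Akad. Nauk SSSR 207 (1972), 534–537.

[MM2] V. I. Matsaev and E. Z. Mogul'skii, *The completeness of weak perturbation of the selfadjoint operators*, Zap. Nauchn. Sem. LOMI 56 (1976), 90–103.

[OR] J. S. Ovall and R. Reid, *An algorithm for identifying eigenvectors exhibiting strong spatial localization*, Math. Comp. 92 (2023); arXiv:2105.14299.

[Pa] V. I. Paulsen, *Completely bounded homomorphisms of operator algebras*, Proc. Amer. Math. Soc. 92 (1984), 225–228.

[Po] A. Pokrzywa, *Spectra of operators with fixed imaginary parts*, Proc. Amer. Math. Soc. 81 (1981), 359–364.
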